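# The Computational Price of Decision Rule Drift in Transfer Learning for Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under decision rule drift, the target Bayes rule is a $p$-parameter transformation of the source Bayes rule, and the noise level may change freely. About $p$ target labels then suffice, provided that a nonconvex calibration problem can be solved. We determine how much of this saving is available to efficient algorithms. Let the source rule be the sign of a Gaussian process with kernel $\exp(-\sigma^2\|x-x'\|^2)$, let the drift be a translation of length at most $\Delta$, and let the label noise be bounded. We identify an integer $r^*$ such that a polynomial-time method attains the minimax excess risk $p/n$ from $n\ge p^{\max(1,r^*/2)+\varepsilon}$ labels, while statistical query and low-degree methods fail below $p^{r^*/2-\varepsilon}$. For large drifts $r^*$ is within one of an explicit Poisson quantile, and the exponent is $\sigma^2\Delta^2+O(\sigma\Delta)$ at every positive noise level. If the regression function moves together with the rule, the exponent is $1$. For slowly growing drifts we prove an unconditional superpolynomial separation in query complexity between the two models, and the lower bound extends to rotations. The results also hold for individualized treatment rules.

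## 1 Introduction

Transfer learning replaces expensive labels from a target distribution $Q$ by knowledge of a related source distribution $P$. In binary classification we observe $n$ independent pairs $(X_i,Y_i)\in\mathbb R^d\times\{-1,1\}$ from $Q$. We seek a set $G$, on which the label $1$ is predicted, with small misclassification risk $R_Q(G)$. Write $m_Q(x)=\mathbb E_Q[Y\mid X=x]$. The smallest risk $R_Q^*$ is attained by the Bayes rule $G_Q^*=\{m_Q\ge0\}$.

Most models of posterior drift relate $m_Q$ to $m_P$. Wang and Ning (2025) proposed to relate only the rules. In its well-specified form, their model is
$$G_Q^*=h(G_P^*,\theta^*),\qquad\theta^*\in\mathbb R^p,\tag{1}$$
where $h$ is a known family of transformations, such as translations or rotations. They estimate $\theta^*$ by minimizing the empirical 0–1 risk. Under the most favorable margin condition, this step contributes $p\log n/n$ to their bound. A nonparametric problem thus becomes a parametric one, with no model for the change in the noise.

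The minimization is nonconvex. Wang and Ning point out that a convex surrogate cannot in general be substituted, and they suggest the Nelder–Mead method or mixed-integer programming. A translation has $d$ parameters and a rotation has $d(d-1)/2$, so exhaustive search is unavailable in high dimension, where transfer matters most. We therefore ask how many labels an efficient calibration needs, and whether it is costly to model only the rule.

### 1.1 Related literature

Statistical rates under posterior drift are studied by Cai and Wei (2021), Reeve et al. (2021), Maity et al. (2024), Hanneke and Kpotufe (2024), and Chen and Feng (2026). Tasks related by transformations of the inputs go back to Ben-David and Schuller (2003). Computational gaps have recently been found for halfspaces that drift over time (Ma et al., 2026) and for sparse multi-source learning (Xiang and Zhou, 2026). To our knowledge, no computational threshold is known for (1) with a nonparametric source rule.

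Our techniques are closest to those for learning under Gaussian covariates. Homogeneous halfspaces with bounded noise can be learned efficiently (Awasthi et al., 2015; Yan and Zhang, 2017), and our final step adapts the localization used there. Diakonikolas et al. (2022, 2025) treat general halfspaces and multi-index models through a dichotomy: either the noise cancels all low-order moments, or some moment reveals a useful direction. This determines the exponent of the dimension up to a constant factor. We borrow the dichotomy and their iterative search.

For a fixed single-index model, Damian et al. (2024) obtain a sharp threshold from the generative exponent. Our spectral statistic is a split-sample version of one in Damian et al. (2025). These results do not cover (1). Here the rule depends on all coordinates, and the unknown vector enters through all of its tensor powers.

### 1.2 Our contributions

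We draw the source rule from the Gaussian kernel used in Wang and Ning's classifier, and we give it to the learner exactly. For translations of length at most $\Delta$, put $\lambda=2\sigma^2\Delta^2$. For fixed $\lambda$, the label requirements are as follows, up to factors $p^{o(1)}$.

| What is translated | Unrestricted computation | Efficient computation |
|---|---|---|
| The regression function | $p$ | $p$ |
| Only the decision rule | $p$ | $p^{\max(1,r^*/2)}$ |

The last entry is our main result (Theorem 1). It is attained in polynomial time, and it is necessary for statistical query and low-degree methods. If $\rho$ bounds the odds of a label flip, then
$$r^*=\lambda+\Phi^{-1}(\rho^2)\sqrt\lambda+O(1).$$
So the exponent grows without bound as the drift grows, however small the noise is. Above the threshold, our method attains the minimax rate $p/n$ with no logarithmic factor.

The mechanism is simple to describe. Expand the translated source score around the untranslated point. The term of order $k$ in $\theta^*$ carries a Poisson$(\lambda)$ share of the variance. When the regression function is translated, the first-order term already reveals $\theta^*$. When only the rule is translated, the noise can cancel the low orders until their total share reaches $\rho^2$.

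Theorem 3 treats growing $\lambda$ and other transformations. It gives a linear program of size $p^{O(1+\lambda)}$, and an unconditional query lower bound of $p^{\Omega(\lambda)}$ for translations and rotations.

Section 2 presents the method, Section 3 the theory, and Section 4 the consequences for treatment rules. The proofs are in the Supplementary Material.

### 1.3 Notations

We set $\operatorname{sgn}0=1$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\Phi$ is the standard normal distribution function. The variable $N_s$ is Poisson with mean $s$, and $\pi_k(s)=\mathbb P(N_s=k)$.

Let $Z=(Z_0,Z_1,\dots)$ be independent standard normal variables, and put $S_s=\sum_{k\ge0}\sqrt{\pi_k(s)}Z_k$. For a finitely supported multi-index $j=(j_0,j_1,\dots)$, let $H_j(Z)$ be the orthonormal Hermite polynomial. Its *weight* is $w(j)=\sum_k kj_k$.

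Limits are taken as $p\to\infty$, uniformly in $d\ge p$ and $\sigma\ge1$. Positive constants $c,C$ depend only on the quantities held fixed and may change from line to line.

## 2 Proposed Methodology

### 2.1 Problem Setup

In both domains the covariate law $\mu$ is uniform on $[-1/2,1/2]^d$. The source rule is $G_P^*=\{F\ge0\}$, where $F$ is a centered Gaussian process on $\mathbb R^d$ with covariance $\exp(-\sigma^2\|x-x'\|^2)$. The function $F$ is drawn once. The learner can evaluate it and its partial derivatives at unit cost. This idealizes an unlimited source sample in which $m_P$ is a known increasing function of $F$.

We identify $\mathbb R^p$ with the first $p$ coordinates and write
$$G_t=h(G_P^*,t)=\{x:F(x+t)\ge0\},\qquad t\in\mathbb R^p.$$
From now on, all lengths are multiplied by $\sqrt2\sigma$. The covariance becomes $e^{-\|x-x'\|^2/2}$, and the constraint on the drift becomes $\|\theta^*\|^2\le\lambda$. For a fixed $b\in(0,1)$, the target satisfies
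$$b\le m_Q(x)\operatorname{sgn}F(x+\theta^*)\le1\quad\text{for all }x.\tag{2}$$
This is (1) together with the bounded noise condition of Massart and Nédélec (2006). The odds of a label flip are at most $\rho=(1-b)/(1+b)$.

### 2.2 Methodology

Define the local tensors
$$\Xi_k(x)=\frac1{\sqrt{k!}}\,\nabla_t^k\Big[e^{\|t\|^2/2}F(x+t)\Big]_{t=0}\in(\mathbb R^p)^{\otimes k}.$$
Thus $\Xi_0=F$, and $\Xi_1$ is its gradient in the first $p$ coordinates. The process in brackets has covariance $e^{\langle t,t'\rangle}$. Hence, for fixed $x$, the $\Xi_k(x)$ are independent standard Gaussian vectors in the spaces of symmetric tensors. For a unit vector $u$, put $Z_k^u(x)=\langle\Xi_k(x),u^{\otimes k}\rangle$. Then
$$F(x+\sqrt s\,u)=\sum_{k\ge0}\sqrt{\pi_k(s)}\,Z_k^u(x),\qquad \mathbb E\,Z_k^u(x)Z_l^v(x)=\mathbb I(k=l)\langle u,v\rangle^k.\tag{3}$$

Let $\mathbf H_j(x)$ be the entrywise Wick product $\Xi_0^{\otimes j_0}\otimes\Xi_1^{\otimes j_1}\otimes\cdots$, divided by $(\prod_kj_k!)^{1/2}$. It is a tensor of order $w(j)$ whose entries are explicit polynomials in the derivatives of $F$. By Wick's formula (Janson, 1997, Chapter 3), for every tensor $A$,
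$$\langle\mathbf H_j(x),u^{\otimes w(j)}\rangle=H_j(Z^u(x)),\qquad\mathbb E\langle\mathbf H_j(x),A\rangle^2\le\|A\|_F^2.\tag{4}$$
We view $\mathbf H_j$ as a $p\times p^{w(j)-1}$ matrix.

**Algorithm 1.** Use a separate third of the target sample for each step. The finite set $\mathcal J$, the integer $k_0$, the mesh and the number of rounds depend only on $(\lambda,b)$. They are specified in Section A.1.

1. *Search.* Start from the list $\mathcal L=\{0\}$. In each round take two fresh batches. For every $t\in\mathcal L$ and $j\in\mathcal J$, let $\hat M_1,\hat M_2$ be the batch averages of $Y\mathbf H_j(X+t)$. Let $V$ be the span of the top $k_0$ eigenvectors of $\hat\Lambda=(\hat M_1\hat M_2^\top+\hat M_2\hat M_1^\top)/2$. Add $t+v$ to $\mathcal L$ for every $v$ in a net of the ball of radius $\sqrt\lambda$ in $V$.

2. *Selection.* Let $t_0$ minimize the empirical risk of $G_t$ over $t\in\mathcal L$.

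3. *Refinement.* Put $\omega=(1-b^2/128)^{1/2}$ and $a_k=(b/16)\omega^k$. Let $k_1$ be the last index with $a_k\ge p/n$. For $k=0,\dots,k_1$, take $n_k=\lfloor (n/3)(1-\sqrt\omega)\omega^{(k_1-k)/2}\rfloor$ fresh observations. Let $\hat v_k$ be the projection onto the unit ball of their average of
$$\frac{Y\,\Xi_1(X+t_k)\,\mathbb I\{|F(X+t_k)|\le ba_k/32\}}{\mathbb P(|Z_0|\le ba_k/32)}.\tag{5}$$
Set $t_{k+1}=t_k+(b/16)a_k\hat v_k$.

Return $\hat G=G_{t_{k_1+1}}$.

The list has bounded size, so the running time is polynomial in $n$ and $d$.

## 3 Theoretical Properties

### 3.1 Assumptions

**Definition 1 (Drift classes).** The class $\Pi_{\rm rule}$ consists of the targets with marginal $\mu$ that satisfy (2) for some $\|\theta^*\|^2\le\lambda$. Its subclass $\Pi_{\rm reg}$ consists of those with $m_Q(x)=\ell(F(x+\theta^*))$ for an unknown nondecreasing function $\ell$.

A procedure *attains the parametric rate* on a class if, with probability $1-o(1)$ over $F$, uniformly over $Q$ in the class and $z\ge1$,
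$$\mathbb P\big(R_Q(\hat G)-R_Q^*>zp/n\;\big|\;F\big)\le Cz^{-1/2}+o(1).$$

**Definition 2 (Masking order).** Let $\mathcal P_r$ be the finite-dimensional span of the $H_j$ with $j_0=0$ and $1\le w(j)\le r$. Put
$$\Gamma_r(s)=\sup_{z\in\mathbb R}\ \sup_{0\ne\phi\in\mathcal P_r}\frac{\mathbb E[\phi\operatorname{sgn}S_s\mid Z_0=z]}{\mathbb E|\phi|}.$$
The *masking order* is
$$r^*=\min\{r\ge1:\Gamma_r(s)>\rho\text{ for all }0<s\le\lambda\}.$$
It depends only on $(\lambda,b)$. We compare it with the Poisson quantile
$$\bar r=\min\{r\ge1:\mathbb P(N_\lambda\le r\mid N_\lambda\ge1)>\rho^2\}.$$

**Definition 3 (Models of computation).**

- A *statistical query algorithm with sample parameter $n$* adaptively submits functions $\varphi(x,y)\in[0,1]$. It receives $a=\mathbb E_Q\varphi$ with an arbitrary error of size at most $\max\{1/n,\sqrt{a(1-a)/n}\}$ (Feldman et al., 2017).
- A *statistic of degree $D$* is a sum of square-integrable functions, each depending on at most $D$ observations (Brennan et al., 2021).
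- A *linear query* to $F$ returns a chosen finite linear combination of values and derivatives of $F$, at arbitrary points and with infinite precision.

In the first two models, the dependence on $F$ is unrestricted.

### 3.2 Main Theoretical Results

In Theorems 1 and 2, $n$ is at most a fixed power of $p$.

**Theorem 1.** *Fix $b\in(0,1)$, $\lambda>0$ and $\varepsilon\in(0,1)$.*

*(a) If $n\ge p^{\max(1,r^*/2)+\varepsilon}$, then Algorithm 1 attains the parametric rate on $\Pi_{\rm rule}$.*

*(b) Suppose that $r^*\ge2$ and $n\le p^{r^*/2-\varepsilon}$. With probability $1-o(1)$ over $F$, there are targets $Q_u\in\Pi_{\rm rule}$, indexed by unit vectors $u\in\mathbb R^p$, and a law $Q_0$, with the following properties for uniform $u$.*

- *Every statistical query algorithm with sample parameter $n$ and at most $\exp(p^{\varepsilon/r^*})$ queries has, for some valid answers, excess risk at least $c$ under $Q_u$ with probability $1-o(1)$.*
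- *Every statistic $f$ of degree at most $p^{\varepsilon/r^*}$ satisfies*
$$|\mathbb E_u\mathbb E_{Q_u^n}f-\mathbb E_{Q_0^n}f|\le o(1)\,(\operatorname{Var}_{Q_0^n}f)^{1/2}.$$
*However, $R^*_{Q_u}\le R^*_{Q_0}-c$ with probability $1-o(1)$, so a consistent learner would distinguish $Q_u$ from $Q_0$ by its holdout error.*

*(c) We have $r^*\le\bar r$ for every $\lambda$, and $r^*\ge\bar r-1$ for all $\lambda\ge\lambda_0(b)$. In particular, $r^*=\lambda+\Phi^{-1}(\rho^2)\sqrt\lambda+O(1)$ as $\lambda\to\infty$.*

The next theorem shows that the threshold is purely computational, and that it disappears when the regression function moves with the rule.

**Theorem 2.** *Fix $b\in(0,1)$, and let $c\le\lambda\le\log p$.*

*(a) If $n/(p\log(2+\lambda))\to\infty$, an exhaustive search attains the parametric rate on $\Pi_{\rm rule}$.*

*(b) If $n/(pe^\lambda)\to\infty$, a polynomial-time procedure attains the parametric rate on $\Pi_{\rm reg}$. It uses $O(np)$ values and first derivatives of $F$.*

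*(c) Let $n\ge p$. With probability $1-o(1)$ over $F$, every procedure has excess risk at least $cp/n$ with probability at least $1/2$ under some $Q\in\Pi_{\rm reg}$.*

**Example 1.** Suppose that labels are flipped with probability at most $0.4$, so that $\rho^2=4/9$. For $\lambda\le2.7$ we have $\bar r\le2$, and $p^{1+\varepsilon}$ labels suffice in polynomial time. For large $\lambda$ the exponent is $\lambda/2+\tfrac12\Phi^{-1}(4/9)\sqrt\lambda+O(1)$. If the flip probability is increased to exactly $0.4$ everywhere, the target belongs to $\Pi_{\rm reg}$ and the exponent returns to $1$.

We now turn to general transformations. A map $T$ has *size at most $\lambda$* if $\|T(x)-x\|^2\le\lambda$ on the cube. The transformed rule is $G_T=\{x:F(T(x))\ge0\}$.

**Theorem 3.** *(a) Let $T(x)=x+B(x)\theta^*$ have size at most $\lambda$, where $B(x)\in\mathbb R^{d\times p}$ is known and $p\ge2$. This includes affine maps. Let $\theta^*$ and the covariate law on the cube be arbitrary but fixed before $F$ is drawn, and let the label distribution be arbitrary. For every $\varepsilon>0$, a linear program followed by thresholding achieves*
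$$\mathbb E[R_Q(\hat G)-R_Q(G_T)]\le\varepsilon.$$
*The size of the program and the numbers of labels and linear queries are at most $p^{C_\varepsilon(1+\lambda)}$.*

*(b) Fix $b\in(0,1)$, and let $60\log\log p\le\lambda\le\log p$. There is a random translation $T$ of size at most $\lambda$, independent of $F$, and a target with marginal $\mu$ and $b\le m_Q\operatorname{sgn}(F\circ T)\le1$, with the following property. Every algorithm that uses at most $p^{\lambda/70}$ labels and $p^{\lambda/70}$ adaptive linear queries misclassifies a fresh observation with probability at least $1/2-o(1)$. Queries made at prediction time are counted, and computation is unrestricted. The same statement holds for rotations of $\mathbb R^d$, with $d$ even and $p$ replaced by $d$.*

The probabilities and expectations in Theorem 3 include the draw of $F$.

**Remark 1.** Take $\lambda=60\log\log p$. On $\Pi_{\rm reg}$, Theorem 2(b) succeeds with $p^{1+o(1)}$ labels and $p^{2+o(1)}$ queries. On $\Pi_{\rm rule}$ the same number of labels is statistically sufficient. Yet no algorithm with polynomially many labels and queries does better than a coin flip. This applies to Nelder–Mead and to gradient methods on any surrogate loss, and it rests on no complexity assumption.

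## 4 Individualized Treatment Rule Estimation

Consider a target trial with a treatment $A\in\{-1,1\}$ assigned by a fair coin, potential outcomes $R(\pm1)\in[-1,1]$, and observed outcome $R=R(A)$. Put $m_Q(x)=\frac12\mathbb E[R(1)-R(-1)\mid X=x]$. Condition (2) says that the optimal treatment rule is a translate of the source rule, and that the treatment effect is bounded away from zero.

**Corollary 1.** *Theorems 1 and 2 hold for such trials, with half the welfare regret in place of the excess risk.*

*Proof.* Given a trial observation, draw $Y\in\{-1,1\}$ with conditional mean $RA$. Then $\mathbb E[Y\mid X]=m_Q(X)$, and the regret of a rule is twice its excess risk. Conversely, given $(X,Y)$, draw $A$ and set $R(a)=aY$. Both reductions act on one observation at a time. The first preserves running time, and the second preserves statistical queries and degree. ∎

Thus, even when the optimal rule is known up to a translation, unmodeled variation in the size of the treatment effect can raise the required trial size by an arbitrarily large power of $p$ for these classes of algorithms.

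## 5 Discussion

Modeling only the decision rule is statistically free in our setting, but it has a sharp computational price. Several limitations remain.

- The upper bounds assume exact access to the source score and its derivatives. We do not analyze an estimated score.
- The sharp exponent is proved for translations. For rotations we determine the exponent only up to a constant factor.
- As is usual for average-case problems, Theorem 1(b) concerns two restricted classes of algorithms. Theorem 3(b) covers all algorithms, but it counts their queries to the source.
- The constants in Algorithm 1 are large, and a practical version would be valuable.

---

# Supplementary Material

Sections A and B use Lemma 5 of Section D. That lemma shows that, for a typical fixed $F$ and $X\sim\mu$, averages of the local tensors agree with their Gaussian values. The agreement is uniform in the shifts and directions, and it holds up to any prescribed negative power of $p$. We call such an $F$ *regular* and write $\approx$ for equality up to this error. In particular,
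$$\mu(G_t\triangle G_{t'})\approx\pi^{-1}\arccos e^{-\|t-t'\|^2/2}\asymp\min(\|t-t'\|,1).\tag{6}$$
Under (2), the excess risk of $G$ lies between $b\,\mu(G\triangle G_{\theta^*})$ and $\mu(G\triangle G_{\theta^*})$.

## A Proof of Theorem 1

Sections A.1 and A.2 prove part (a), Section A.3 proves part (b), and Section A.4 proves part (c). Section A.4 is independent of the others and shows that $r^*$ is finite.

### A.1 The search step

Fix a regular $F$ and a small constant $s_0=s_0(b)>0$.

**Lemma 1.** *There are a finite set $\mathcal J$ of multi-indices with $1\le w(j)\le r^*$ and a constant $c_1\in(0,1)$ with the following property. If (2) holds and $\theta^*-t=\sqrt s\,u$ with $\|u\|=1$ and $s\in[s_0,\lambda]$, then*
$$\max_{j\in\mathcal J}|\mathbb E_Q[YH_j(Z^u(X+t))]|\ge c_1.$$

*Proof.* Fix $s$. By the definition of $r^*$, there are $z$ and $\phi\in\mathcal P_{r^*}$ with
$$\mathbb E[\phi\operatorname{sgn}S_s-\rho|\phi|\mid Z_0=z]>0.$$
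By continuity this holds for all $z$ in an interval $I$. Approximate $\mathbb I(Z_0\in I)$ in $L^1$ by a polynomial $g(Z_0)$. For a close enough approximation, $\tilde\phi=g(Z_0)\phi$ satisfies
$$\mathbb E[\tilde\phi\operatorname{sgn}S_s-\rho|\tilde\phi|]>0.$$
The left side is continuous in $s$. By compactness, finitely many such polynomials give a positive lower bound on all of $[s_0,\lambda]$. Let $\mathcal J$ index their Hermite terms.

Condition (2) gives the pointwise inequality
$$m_Q\tilde\phi\ge\tfrac{1+b}2\big(\tilde\phi\operatorname{sgn}F(\cdot+\theta^*)-\rho|\tilde\phi|\big).$$
By (3) and regularity, $\mathbb E_Q[Y\tilde\phi(Z^u(X+t))]\ge c$ for one of the polynomials. One of its finitely many Hermite terms satisfies the claim. ∎

**Lemma 2.** *Fix $\|t\|\le p$ and $j\in\mathcal J$, and put $M=\mathbb E_Q[Y\mathbf H_j(X+t)]$. Then $\|M\|_F\le2$. If the batches have size $n'\asymp n\ge p^{\max(1,r^*/2)+\varepsilon}$, then $\|\hat\Lambda-MM^\top\|\to0$ in probability, uniformly in $t$ and $Q$.*

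*Proof.* Write $\mathbf H=\mathbf H_j(X+t)$ and $w=w(j)$. By (4), Gaussian hypercontractivity and regularity, for every fixed integer $q$ and every tensor $A$,
$$\mathbb E_X\langle\mathbf H,A\rangle^2\le4\|A\|_F^2,\qquad\mathbb E_X\langle\mathbf H,A\rangle^{2q}\le C_q\|A\|_F^{2q}.\tag{7}$$
The first inequality gives $\|M\|_F\le2$.

We use the following bound of Tropp (2016, Theorem 1). If $W$ is a sum of independent centered $d_1\times d_2$ matrices $W_i$, then
$$(\mathbb E\|W\|^2)^{1/2}\le C\log(d_1+d_2)\Big[\max(\|\mathbb EWW^\top\|,\|\mathbb EW^\top W\|)^{1/2}+(\mathbb E\max_i\|W_i\|^2)^{1/2}\Big].$$

Let $B$ be a fixed matrix with $p^{w-1}$ columns and at most $p^w$ rows. For unit vectors $a,a'$, (7) and Minkowski's inequality give
$$\mathbb E\|a^\top\mathbf HB^\top\|^2\le4\|B\|_F^2,\qquad\mathbb E\|\mathbf HB^\top a'\|^2\le4p\|B\|^2,$$
$$(\mathbb E\|\mathbf HB^\top\|_F^{2q})^{1/(2q)}\le C_q\sqrt p\,\|B\|_F.$$
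Put $E_l=\hat M_l-M$ and apply Tropp's bound to $E_lB^\top$. The term involving the maximum is at most $C_qn^{1/(2q)-1}\sqrt p\|B\|_F$. Since $p\le n\le p^C$, a large fixed $q$ yields
$$(\mathbb E\|E_lB^\top\|^2)^{1/2}\le p^{\varepsilon/4}n^{-1/2}\big(\|B\|_F+\sqrt p\,\|B\|\big).\tag{8}$$

Taking $B=M$ shows that $\|E_lM^\top\|\to0$. Taking $B=I$ gives
$$(\mathbb E\|E_2\|^2)^{1/2}\le p^{\varepsilon/4}n^{-1/2}(p^{(w-1)/2}+p^{1/2}).$$
Finally, condition on the second batch and take $B=E_2$, for which $\|B\|_F\le\sqrt p\|B\|$. This gives
$$(\mathbb E\|E_1E_2^\top\|^2)^{1/2}\le2p^{\varepsilon/2}(p^{w/2}+p)/n\to0.$$
Expanding $\hat M_1\hat M_2^\top$ completes the proof. ∎

Set $k_0=\lceil16/c_1^2\rceil$ and $c_2=c_1^2/20$. Use the mesh $\sqrt{c_2s_0/2}$ and $\lceil2\lambda/(c_2s_0)\rceil$ rounds, with batches of equal size.

Suppose that $t\in\mathcal L$ satisfies $\theta^*-t=\sqrt s\,u$ with $s\in[s_0,\lambda]$. Choose $j$ by Lemma 1. Then $\|M^\top u\|\ge c_1$ by (4). With probability $1-o(1)$ we have $\|\hat\Lambda-MM^\top\|\le c_1^2/4$. On this event:

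- $u^\top\hat\Lambda u\ge3c_1^2/4$;
- the largest eigenvalue of $\hat\Lambda$ is at most $5$;
- its $(k_0+1)$th eigenvalue is at most $4/k_0+c_1^2/4\le c_1^2/2$.

It follows that the projection of $u$ onto $V$ has squared norm at least $c_2$. Some new point $t+v$ therefore satisfies
$$\|\theta^*-t-v\|^2\le(1-c_2)s+c_2s_0/2\le s-c_2s_0/2.$$
By induction, with probability $1-o(1)$ the final list contains a point within $\sqrt{s_0}$ of $\theta^*$.

### A.2 Selection and refinement

**Lemma 3.** *Let $F$ be regular and $n/p\to\infty$. Suppose that $\mathcal L$ lies in the ball of radius $p/2$, contains a point within $\sqrt{s_0}$ of $\theta^*$, and satisfies $\log|\mathcal L|=o(n)$. Then Steps 2 and 3 attain the parametric rate.*

*Proof.* By Hoeffding's inequality and (6), the excess risk of $G_{t_0}$ is at most $C\sqrt{s_0}+o_P(1)$. If $s_0$ is small enough, (6) then gives $\|t_0-\theta^*\|\le a_0$ with probability $1-o(1)$.

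Suppose that $\theta^*-t_k=\sqrt s\,u$ with $\sqrt s\le a_k$. Let $v$ be the mean of (5). The Gaussian variables $\Xi_0$ and $\Xi_1$ are independent, so regularity gives $\|v\|\le\sqrt{2/\pi}+o(1)\le1$. Projection onto the unit ball cannot increase the distance to $v$. Hence
$$\mathbb E\|\hat v_k-v\|^2\le\frac{Cp}{n_ka_k}\le C\sqrt{\frac p{na_k}}.\tag{9}$$

We claim that $\|\hat v_k-v\|\le b/4$ implies $\|t_{k+1}-\theta^*\|\le a_{k+1}$. If $\sqrt s<a_k/2$, this follows from the triangle inequality. Otherwise write
$$F(X+\theta^*)/\sqrt{\pi_1(s)}=Z_1^u(X+t_k)+e.$$
Under the Gaussian law, (3) shows that $e$ is $Z_0/\sqrt s$ plus an independent centered variable of variance at most $s$. Conditionally on the band in (5), we therefore have $\mathbb E|e|\le b/16+b/16$. Condition (2) gives $m_QZ_1^u\ge b|Z_1^u|-2|e|$ pointwise. By regularity,
$$\langle v,u\rangle\ge b\sqrt{2/\pi}-b/4-o(1)\ge b/2.$$
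Thus $\langle\hat v_k,u\rangle\ge b/4$, and
$$\|t_{k+1}-\theta^*\|^2\le a_k^2(1-b^2/64+b^2/256)\le a_{k+1}^2.$$
This proves the claim.

By (9), Markov's inequality and a geometric sum, we have $\|t_k-\theta^*\|\le a_k$ except with probability $C\sqrt{p/(na_k)}+o(1)$. All later steps together move the iterate by at most $Ca_k$. Now choose $k$ with $a_k$ of order $\min(zp/n,a_0)$ and apply (6). ∎

Together with Section A.1, this proves part (a).

### A.3 The lower bounds

Write $r=r^*\ge2$, and choose $s\in(0,\lambda]$ with $\Gamma_{r-1}(s)\le\rho$. Let $W$ be the sum $\sum_{k\ge r}\sqrt{\pi_k(s)}Z_k$, normalized to unit variance.

**Lemma 4.** *There is a Borel function $\Psi$ of $(Z_0,\dots,Z_{r-1},W)$ such that*
$$b\le\Psi\operatorname{sgn}S_s\le1,\qquad\mathbb E[\Psi\phi\mid Z_0]=0\quad(\phi\in\mathcal P_{r-1}),$$
*and such that $\Psi_0=\mathbb E[\Psi\mid Z_0]$ satisfies $|\Psi_0|\le1-c$.*

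*Proof.* The space $\mathcal P_{r-1}$ is finite-dimensional and its elements are centered. So the ratio in Definition 2 tends to zero as $|z|\to\infty$, uniformly in $\phi$. Choose $z_0$ such that it is at most $\rho/2$ for $|z|>z_0$. Put $\gamma(z)=\rho$ for $|z|\le z_0$ and $\gamma(z)=\rho/2$ otherwise.

Consider the combinations $\phi$ of elements of $\mathcal P_{r-1}$ whose coefficients are bounded functions of $Z_0$. Conditioning on $Z_0$ gives
$$\mathbb E[\phi\operatorname{sgn}S_s]\le\mathbb E[\gamma(Z_0)|\phi|].$$
By the Hahn–Banach theorem in the weighted $L^1$ space, there is a function $g$ with $|g|\le\gamma(Z_0)$ and $\mathbb E[g\phi]=\mathbb E[\phi\operatorname{sgn}S_s]$ for all these $\phi$.

The function $\Psi=\frac{1+b}2(\operatorname{sgn}S_s-g)$ has the first two properties. For $|Z_0|>z_0$ we have $|\Psi|\le\frac{1+b}2(1+\rho/2)<1$. For $|Z_0|\le z_0$, each sign of $\Psi$ has conditional probability bounded away from zero. This gives the last property. ∎

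Let $Q_u$ have regression function $\Psi(Z^u(x))$. By (3), it satisfies (2) with $\theta^*=\sqrt s\,u$. Let $Q_0$ have regression function $\Psi_0(F(x))$. Put $L_u=dQ_u/dQ_0$ and $\chi=(\Psi-\Psi_0)/\sqrt{1-\Psi_0^2}$. Summing over the two labels gives
$$\kappa(u,v):=\langle L_u-1,L_v-1\rangle_{Q_0}=\mathbb E_X[\chi(Z^u(X))\chi(Z^v(X))].$$
The function $\chi$ is bounded, satisfies $\mathbb E\chi^2\le1$, and is orthogonal to every $H_j$ with $w(j)<r$. By (3) and Mehler's formula,
$$|\mathbb E_F\kappa(u,v)|=\Big|\sum_j\hat\chi_j^2\langle u,v\rangle^{w(j)}\Big|\le|\langle u,v\rangle|^r.\tag{10}$$

*Passing to a fixed source.* Suppose that $|\langle u,v\rangle|\le1/2$. The integrand in $\kappa$ is a bounded function of the Gaussian vector
$$(Z_0,Z_1^u,Z_1^v,\dots,Z_{r-1}^u,Z_{r-1}^v,W^u,W^v)(x),$$
whose covariance is at least $I/2$. If $\|x-x'\|^2\ge p/6$, then (3) and (14) show that the vectors at $x$ and $x'$ have cross-covariances at most $e^{-cp}$. By Pinsker's inequality, their joint law is within $e^{-cp}$ of the product law in total variation. With (13), this gives $\operatorname{Var}_F\kappa(u,v)\le e^{-cp}$.

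For independent uniform $u,v$, we have $\mathbb P(|\langle u,v\rangle|>1/2)\le e^{-cp}$. By Markov's inequality, with probability $1-o(1)$ over $F$,
$$\mathbb E_{u,v}|\kappa-\mathbb E_F\kappa|\le e^{-cp}.$$
Fix a regular $F$ with this property. Combine it with (10), the boundedness of $\kappa$, and the bound $\mathbb E|\langle u,v\rangle|^l\le(l/p)^{l/2}$ for $l\ge2$. We obtain
$$(\mathbb E_{u,v}|\kappa|^k)^{1/k}\le C(k/p)^{r/2},\qquad1\le k\le\sqrt p.\tag{11}$$
For $k\le D:=p^{\varepsilon/r}$, the right side is at most $Cp^{-\varepsilon/2}/n$.

*Low-degree statistics.* Expand $\prod_i\{1+(L_u(X_i,Y_i)-1)\}$ over subsets of the observations. The projection of $\mathbb E_uL_u^{\otimes n}-1$ onto the statistics of degree at most $D$ has squared norm
$$\sum_{1\le k\le D}\binom nk\mathbb E_{u,v}\kappa^k\le\sum_{k\ge1}(Cp^{-\varepsilon/2})^k=o(1).$$
The asserted inequality follows from Cauchy–Schwarz.

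*Statistical queries.* Let $k$ be the largest even integer not exceeding $D$. For a query $\varphi$, put $a=\mathbb E_{Q_0}\varphi$ and $\delta_u=\mathbb E_{Q_u}\varphi-a$. Then
$$\mathbb E_u\delta_u^k=\big\langle(\varphi-a)^{\otimes k},\mathbb E_u(L_u-1)^{\otimes k}\big\rangle\le\{a(1-a)\}^{k/2}(\mathbb E_{u,v}\kappa^k)^{1/2}.$$
Hence, for large $p$,
$$\mathbb P_u\big(\delta_u^2>a(1-a)/(2n)\big)\le(Cp^{-\varepsilon/2})^{k/2}\le e^{-2k}.\tag{12}$$
With $a'=a+\delta_u$, we have $a(1-a)\le a'(1-a')+|\delta_u|$. So outside the event in (12), the number $a$ is a valid answer under $Q_u$.

Fix the algorithm's random seed and answer every query by its $Q_0$-mean. By a union bound, all answers are valid for a $1-o(1)$ fraction of the $u$. The output $G$ does not depend on $u$. Put $c_3=\arccos(e^{-s})/(3\pi)$. For every fixed $G$, (6) gives
$$\mathbb P_u\big(\mu(G\triangle G_{\sqrt su})<c_3\big)^2\le\mathbb P_{u,v}\big(\mu(G_{\sqrt su}\triangle G_{\sqrt sv})<2c_3\big)\to0.$$
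Thus the excess risk is at least $bc_3$ with probability $1-o(1)$.

Finally, take $G$ to be the Bayes rule of $Q_0$. Apply (12), with $n=p^{r/2-\varepsilon}$, to its loss. For most $u$ we get $R_{Q_0}^*+o(1)=R_{Q_u}(G)\ge R_{Q_u}^*+bc_3$. This completes part (b). ∎

### A.4 Evaluation of the masking order

Take $z=0$ and $\phi=\sum_{k=1}^r\sqrt{\pi_k(s)}Z_k$ in Definition 2. The ratio is the correlation of $\phi$ with $S_s-\sqrt{\pi_0(s)}Z_0$. Therefore
$$\Gamma_r(s)^2\ge\mathbb P(N_s\le r\mid N_s\ge1).$$
The right side decreases in $s$, by the monotone likelihood ratio property. This proves $r^*\le\bar r$.

For the converse, let $2\le r\le3\lambda/2$. Write
$$S_\lambda=\sqrt{\pi_0(\lambda)}Z_0+\tau_1V+\tau_2U+\tau_3W.$$
Here the standard normal variables $V,U,W$ collect the indices in $[1,r/2]$, $(r/2,r]$ and $(r,\infty)$. Put $\tau^2=\tau_2^2+\tau_3^2$. A Poisson tail bound gives $\tau_1\le e^{-c\lambda}$ and $\tau\ge1/2$ for large $\lambda$.

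A monomial of weight at most $r$ contains at most one variable with index above $r/2$, and only to the first power. Hence, for $\phi\in\mathcal P_r$,
$$\mathbb E[\phi\mid V,U]=g_0(V)+g_1(V)U,\qquad\deg g_0\le r,\quad\mathbb Eg_0=0.$$
By Jensen's inequality and the symmetry of $U$,
$$\mathbb E|\phi|\ge\max\{\mathbb E|g_0|,\sqrt{2/\pi}\,\mathbb E|g_1|\}.$$

Let $\psi(y)=\mathbb E\operatorname{sgn}(y+\tau_2U+\tau_3W)$, so that $0\le\psi'\le\sqrt{2/\pi}/\tau$. With $y=\sqrt{\pi_0(\lambda)}\,z$, Gaussian integration by parts gives
$$\mathbb E[\phi\operatorname{sgn}S_\lambda\mid Z_0=z]=\mathbb E\big[g_0(V)\{\psi(y+\tau_1V)-\psi(y)\}\big]+\tau_2\,\mathbb E\big[g_1(V)\psi'(y+\tau_1V)\big].$$
The second term is at most $(\tau_2/\tau)\mathbb E|\phi|$, and the first is at most $2\tau_1\mathbb E|Vg_0(V)|$. Hypercontractivity gives $\|g_0\|_2\le3^r\|g_0\|_1$. By Hölder's inequality,
$$\mathbb E|Vg_0(V)|\le\|V\|_{2r}\|g_0\|_1^{1-1/r}\|g_0\|_2^{1/r}\le3\sqrt{2r}\,\|g_0\|_1.$$
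Since $\tau_2^2/\tau^2=\mathbb P(N_\lambda\le r\mid N_\lambda>r/2)$, we conclude that
$$\Gamma_r(\lambda)\le\mathbb P(N_\lambda\le r\mid N_\lambda\ge1)^{1/2}+e^{-c\lambda}.$$

The Berry–Esseen theorem gives $\bar r=\lambda+\Phi^{-1}(\rho^2)\sqrt\lambda+O(1)$. Stirling's formula then gives $\pi_{\bar r-1}(\lambda)\ge c/\sqrt\lambda$. For $r=\bar r-2$, the conditional probability in the last display is therefore at most $\rho^2-c/\sqrt\lambda$. So $\Gamma_{\bar r-2}(\lambda)<\rho$ for large $\lambda$. Since $\Gamma_r$ is nondecreasing in $r$, we get $r^*\ge\bar r-1$. ∎

## B Proof of Theorem 2

Fix a regular $F$.

(a) Replace Step 1 by a $\sqrt{s_0}$-net of the ball of radius $\sqrt\lambda$, with at most $(1+2\sqrt{\lambda/s_0})^p$ points. Apply Lemma 3.

(b) A bounded monotone $\ell$ is a constant plus a mixture of indicators of half-lines. So regularity and (3) give, with $s=\|\theta^*\|^2$,
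$$\mathbb E_Q[Y\Xi_1(X)]\approx\mathbb E[\ell(S_s)S_s]\,e^{-s/2}\theta^*,\qquad\mathbb E[\ell(S_s)S_s]\ge b\sqrt{2/\pi}.$$
The sample average $\hat v$ over the first third of the data has error $O_P(\sqrt{p/n})$. Hence
$$\big\|\sqrt s\,\hat v/\|\hat v\|-\theta^*\big\|=O_P\big(\sqrt{e^\lambda p/n}\big)=o_P(1).$$
Replace Step 1 by a grid of mesh $\sqrt{s_0}/2$ on the segment from $0$ to $\sqrt\lambda\,\hat v/\|\hat v\|$. Apply Lemma 3. Each observation requires $O(p)$ evaluations.

(c) Take $2^p$ points that are $a/2$-separated in the ball of radius $a=c'p/n$. For each point $\theta$, let $m_Q=b\operatorname{sgn}F(\cdot+\theta)$. By (6), the Bayes rules are $ca$-separated in $\mu$-measure, and the Kullback–Leibler divergences between the samples are at most $Cna=Cc'p$. For small $c'$, Fano's inequality gives the claim. ∎

## C Proof of Theorem 3

### C.1 The linear program

We use the $L^1$ regression of Kalai et al. (2008), with polynomials in the drift parameter in place of polynomials in the covariates.

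Choose a polynomial $g$ with $\mathbb E|g(Z_0)-\operatorname{sgn}Z_0|\le\varepsilon/2$. Let $F_k(x,\theta)$ be the Taylor polynomial of degree $k-1$ of $\theta\mapsto F(x+B(x)\theta)$ at zero. The spectral measure of $F$ is standard Gaussian. So the remainder at $\theta^*$ is a centered Gaussian variable with variance at most
$$\lambda^k(2k-1)!!/k!^2\le(2e\lambda/k)^k.$$
For $k=\lceil6\lambda\rceil+C_\varepsilon$, the function $f^*=g(F_k(\cdot,\theta^*))$ therefore satisfies
$$\mathbb E|f^*(X)-\operatorname{sgn}F(T(X))|\le\varepsilon.$$
It belongs to the space $\mathcal V$ spanned by the coefficient functions of the polynomial $\theta\mapsto g(F_k(x,\theta))$. This space is known to the learner and has dimension at most $(p+1)^{k\deg g}$.

Let $\hat f$ minimize $\sum_i|Y_i-f(X_i)|$ over $\mathcal V$. Let $\hat G$ be the superlevel set of $\hat f$ with the least empirical risk. A uniform threshold in $[-1,1]$ misclassifies observation $i$ with probability at most $|Y_i-\hat f(X_i)|/2$. So the empirical risk of $\hat G$ is at most $(2n)^{-1}\sum_i|Y_i-f^*(X_i)|$. The expectation of this quantity is at most $\mathbb ER_Q(G_T)+\varepsilon/2$. The Vapnik–Chervonenkis inequality adds $C\sqrt{(\dim\mathcal V+1)/n}$, which proves part (a). ∎

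### C.2 The query lower bound

*The transformations.* We use maps of the form
$$T(x)=\bar x+\sqrt{s(x)}\,u(x).$$
Here $\bar x$ and $s(x)$ are deterministic, and $u(x)$ is uniform on the unit sphere of a subspace of dimension at least $p-1$.

For translations, take $\bar x=x$, $s=\lambda$ and $u$ uniform.

For rotations, put $p=d$ and $T=\cos\vartheta\,I+\sin\vartheta\,J$. Here $J$ is a Haar conjugate of a fixed skew-symmetric orthogonal matrix, and $\vartheta=o(1)$ is chosen so that the size of $T$ equals $\lambda$. Then $\bar x=x\cos\vartheta$ and $s(x)=\|x\|^2\sin^2\vartheta$, and $u(x)$ is uniform on the unit sphere of $x^\perp$. The mean of $\|X\|^2$ is one third of its maximum. So $s(X)\in[\lambda/4,\lambda]$ with probability $1-e^{-cp}$.

*The target.* Put $r=\lceil\lambda/8\rceil$. When $s(x)\ge\lambda/4$, expand (3) at $\bar x$ and write
$$F(T(x))=A(x)+\sqrt{1-v(x)}\,W(x).$$
Here $A$ collects the orders below $r$ and has variance $v$, and $W$ has unit variance. A Poisson tail bound gives $v\le\mathbb P(N_s\le s/2)\le e^{-\lambda/28}$. Define $\psi(a)=\mathbb E\operatorname{sgn}(a+\sqrt{1-v}Z_0)$ and
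$$m_Q(x)=\tfrac{1+b}2\big\{\operatorname{sgn}F(T(x))-[\psi(A(x))]_\rho\big\},$$
where $[\cdot]_\rho$ clips to $[-\rho,\rho]$. When $s(x)<\lambda/4$, put $m_Q(x)=\operatorname{sgn}F(T(x))$. This target satisfies the noise condition.

Let $\bar n=p^{\lambda/70}$ bound the numbers of labels and queries, and let $(X_0,Y_0)$ be the test observation. By (13) and (14), with probability $1-o(1)$ the points $X_0,\dots,X_n$ have two properties. First, every $s(X_i)$ is at least $\lambda/4$. Second, the variables $W_i=W(X_i)$ and the entries of $\Xi_k(\bar X_i)$, $k<r$, have covariances at most $e^{-cp}$ across different $i$. Condition on such points.

*A null experiment.* Let $\mathbb P_0$ be the experiment in which $Y_0,\dots,Y_n$ are fair coins independent of $(F,T)$. The true experiment has density $\prod_i\{1+Y_im_Q(X_i)\}$ with respect to $\mathbb P_0$.

Let $\mathcal O$ be the $\sigma$-field generated by $T$, the labels, the random seed, the query answers, and all $\Xi_k(\bar X_i)$ with $k<r$. Let $L$ be the conditional expectation of the density given $\mathcal O$. The event of a correct prediction belongs to $\mathcal O$ and has $\mathbb P_0$-probability $1/2$. So it suffices to show that $\mathbb E_0(1-L)_+\to0$.

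*The queries reveal little.* Work under $\mathbb P_0$ in the Gaussian Hilbert space of $F$. Let $\Pi$ project onto the span of the revealed tensors and the queries. The conditional law of a Gaussian process given adaptively chosen linear observations is the same as if they had been fixed in advance. Hence, given $\mathcal O$, the vector $(W_i)$ has a law $N(\nu,\Sigma)$, with
$$\Sigma_{il}=\langle W_i,W_l\rangle-\langle\Pi W_i,\Pi W_l\rangle,\qquad\mathbb E_0\nu_i^2=\mathbb E_0\|\Pi W_i\|^2.$$
The second identity is the law of total variance.

Each $W_i$ is orthogonal to the revealed tensors at its own point. There are $e^{O(\log^2p)}$ revealed coordinates in all. When they are orthonormalized at each point, their Gram matrix is within $e^{-cp}$ of the identity. So the projection of $W_i$ onto their span has norm at most $e^{-cp}$.

The queries add at most $\bar n$ orthonormal directions, and under $\mathbb P_0$ these are independent of $T$. Let $W_i'$ correspond to an independent copy of $T$. By (3), $|\langle W_i,W_i'\rangle|\le|\langle u,u'\rangle|^r$. For each such direction $e$, Cauchy–Schwarz gives
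$$\mathbb E_T\langle W_i,e\rangle^2\le\big(\mathbb E\langle W_i,W_i'\rangle^2\big)^{1/2}\le\Big(\frac{2r}{p-1}\Big)^{r/2}=:\zeta=p^{-(1+o(1))\lambda/16}.$$
It follows that $\iota:=\|\nu\|+\|\Sigma-I\|=O_P(\bar n\sqrt\zeta)$. Since $4/70<1/16$, we have $\bar n\iota\to0$ in probability.

*The likelihood ratio.* For large $p$ we have $|\psi(a)|\le|a|$. The probability that clipping occurs at any $X_i$ is thus at most
$$2(\bar n+1)\exp(-\rho^2e^{\lambda/28}/2).$$
This tends to zero, because $e^{\lambda/28}\ge(\log p)^{15/7}$ and $\log\bar n\le\log^2p$.

Suppose that no clipping occurs, and regard $m_Q(X_i)$ as a function $m_i(W_i)$, with $A(X_i)$ fixed by $\mathcal O$. Then $m_i$ has mean zero under $N(0,1)$. So $\prod_i\{1+Y_im_i(z_i)\}$ is the density, with respect to $N(0,I)$, of a product probability measure $\tilde\gamma$. Each coordinate has second moment at most $2$ under $\tilde\gamma$. For $\iota\le1/2$,
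$$\log\frac{dN(\nu,\Sigma)}{dN(0,I)}(z)\ge-C\iota\,(n+1+\|z\|^2).$$
By Jensen's inequality,
$$L=\int\frac{dN(\nu,\Sigma)}{dN(0,I)}\,d\tilde\gamma\ge\exp\{-3C\iota(n+1)\}=1-o_P(1).$$
Hence $\mathbb E_0(1-L)_+\to0$, which proves part (b). ∎

## D Auxiliary Results

For independent $X,X'\sim\mu$, Hoeffding's inequality gives
$$\mathbb P(\|X-X'\|^2<p/6)\le e^{-p/72}.\tag{13}$$
With $y=x-x'$, the covariance of $e^{\|t\|^2/2}F(x+t)$ and $e^{\|t'\|^2/2}F(x'+t')$ is
$$\exp\{-\|y\|^2/2-\langle y,t-t'\rangle+\langle t,t'\rangle\}.$$
Apply Cauchy's estimate on the polydisc of radius $p^{-1/2}$. The derivatives at zero of order at most $\log p$ in each argument are bounded by $\exp\{O(\log^2p)-\|y\|^2/2+2\|y\|\}$. So if $\|x-x'\|^2\ge p/7$ and $k,l\le\log p$, then all entries $\xi$ of $\Xi_k(x)$ and $\xi'$ of $\Xi_l(x')$ satisfy
$$|\operatorname{Cov}(\xi,\xi')|\le e^{-cp}.\tag{14}$$

**Lemma 5.** *Fix an integer $K$. For $t,t'\in\mathbb R^p$, put*
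$$D(x)=\big(F(x+t'),\Xi_0(x+t),\dots,\Xi_K(x+t)\big).$$
*With probability $1-o(1)$ over $F$, the following holds for all $\|t\|,\|t'\|\le p$ and all matrices $A$ with $K$ rows of norm at most one. The law of $AD(X)$ given $F$ is within $p^{-K}$, in the Wasserstein distance of order $K$, of the Gaussian law of $AD(0)$.*

*Proof.* Let $\mathcal M(x)$ be the supremum over $t,t'$ of $\|D(x)\|+\|\nabla_{t,t'}D(x)\|_F$. Dudley's entropy bound and Gaussian concentration give $\mathbb E\mathcal M(x)^{2K}\le p^C$. By Markov's inequality, after enlarging $C$, we have $\mathbb E_X\mathcal M(X)^{2K}\le p^C$ with probability $1-o(1)$.

Let $\xi(x)$ be an entry of $D(x)$, and let $e$ be a unit vector of the Gaussian Hilbert space. By (13) and (14),
$$\mathbb E_X\langle\xi(X),e\rangle^2\le\big(\mathbb E_{X,X'}\langle\xi(X),\xi(X')\rangle^2\big)^{1/2}\le e^{-cp}.$$
Thus, for every 1-Lipschitz $\psi:\mathbb R^K\to\mathbb R$, the functional $F\mapsto\mathbb E_X\psi(AD(X))$ is $e^{-cp}$-Lipschitz along the Cameron–Martin space. Its mean is $\mathbb E\psi(AD(0))$ by stationarity. Put $\eta=p^{-C'}$. By Gaussian concentration, the functional deviates from its mean by more than $\eta$ with probability at most $2\exp(-e^{cp})$.

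Take $\eta$-nets of the parameters $(t,t',A)$. Also take an $\eta$-net of the 1-Lipschitz functions vanishing at zero, in the supremum norm on the ball of radius $1/\eta$. These nets have log-cardinality polynomial in $p$, so a union bound applies. The moment bound on $\mathcal M$ makes the discretization and truncation errors at most $p^C\eta$, with $C$ independent of $C'$.

By Kantorovich duality, the two laws have a coupling $(U,U')$ with $\mathbb E\|U-U'\|\le p^C\eta$. Then
$$\mathbb E\|U-U'\|^K\le(\mathbb E\|U-U'\|)^{1/2}(\mathbb E\|U-U'\|^{2K-1})^{1/2}\le p^C\eta^{1/2}.$$
Taking $C'$ large proves the lemma. ∎

We call $F$ *regular* when this conclusion holds for a sufficiently large constant $K$.

To justify the uses of regularity above, consider a fixed polynomial in boundedly many linear forms, or its absolute value. Multiply it by boundedly many signs or interval indicators of unit-variance linear forms. Under the coupling, Gaussian anticoncentration shows that each sign or indicator changes with probability at most $Cp^{-K/2}$. By Hölder's inequality, the expectation changes by at most $Cp^{-K/4}$.

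The moments in (7) and (9) are sums of polynomially many such terms, with polynomially bounded coefficients. These polynomial bounds do not depend on $K$. Every error is therefore below any prescribed negative power of $p$ once $K$ is large.

## References

Awasthi, P., Balcan, M.-F., Haghtalab, N. and Urner, R. (2015). Efficient learning of linear separators under bounded noise. *COLT*.

Ben-David, S. and Schuller, R. (2003). Exploiting task relatedness for multiple task learning. *COLT*.

Brennan, M., Bresler, G., Hopkins, S., Li, J. and Schramm, T. (2021). Statistical query algorithms and low-degree tests are almost equivalent. *COLT*.

Cai, T. T. and Wei, H. (2021). Transfer learning for nonparametric classification: minimax rate and adaptive classifier. *Annals of Statistics* 49.

Chen, A. and Feng, Y. (2026). Reweighting for transfer classification: exact risk conversion and minimax adaptation. arXiv:2611.08876.

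Damian, A., Lee, J. D. and Bruna, J. (2025). The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.

Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. *COLT*.

Diakonikolas, I., Iakovidis, G., Kane, D. M. and Zarifis, N. (2025). Robust learning of multi-index models via iterative subspace approximation. arXiv:2502.09525.

Diakonikolas, I., Kane, D. M., Kontonis, V., Tzamos, C. and Zarifis, N. (2022). Learning general halfspaces with general Massart noise under the Gaussian distribution. *STOC*. arXiv:2108.08767.

Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S. and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM* 64.

Hanneke, S. and Kpotufe, S. (2024). Help me help you: the aggregate value of source and target data in transfer learning. arXiv:2408.16189.

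Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Kalai, A., Klivans, A., Mansour, Y. and Servedio, R. (2008). Agnostically learning halfspaces. *SIAM Journal on Computing* 37.

Ma, M., Cao, G., Diakonikolas, J. and Diakonikolas, I. (2026). Efficiently learning drifting halfspaces with Massart noise. arXiv:2606.11149.

Maity, S., Dutta, D., Terhorst, J., Sun, Y. and Banerjee, M. (2024). A linear adjustment-based approach to posterior drift in transfer learning. *Biometrika* 111.

Massart, P. and Nédélec, É. (2006). Risk bounds for statistical learning. *Annals of Statistics* 34.

Reeve, H., Cannings, T. and Samworth, R. (2021). Adaptive transfer learning. *Annals of Statistics* 49.

Tropp, J. A. (2016). The expected norm of a sum of independent random matrices: an elementary approach. In *High Dimensional Probability VII*.

Wang, X. and Ning, Y. (2025). Transfer learning for classification under decision rule drift with application to optimal individualized treatment rule estimation. arXiv:2508.20942.

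Xiang, Y. and Zhou, Y. (2026). Can metadata fix the gauge? Calibration turns sparse multi-source learning from sparse PCA into sparse mean recovery. arXiv:2610.25663.

Yan, S. and Zhang, C. (2017). Revisiting Perceptron: efficient and label-optimal learning of halfspaces. *NeurIPS*.
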